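# Worst-Case Closed-Loop Constraint Violation in Distributionally Robust Data-Driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the distributionally robust predictive controller of Urkmez and Heshmati-Alamdari can violate a convex output constraint in closed loop when its Wasserstein radius is valid. The controller certifies a conditional value-at-risk constraint at level $\beta$. We show that the violation probability at feasible steps is at most the mass that the residual distribution places outside its zonoid region. For every zero-mean distribution with finite variance, we approach this bound using a suitable constraint and stable minimal plants of growing order, with independent process and measurement noise and strongly excited offline data. For a fixed constraint set with $J$ facets the worst-case rate is $\min\{1,J\beta\}$, and for a non-polyhedral set it is one. Over all convex constraints on $q$ outputs, the worst-case rate under Gaussian noise is a chi-square tail. Under log-concave noise with $q\ge2$, it is $\min\{1,q\beta^{2/(q+1)}\}$ up to absolute constants.

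## 1 Introduction

Data-Driven Predictive Control (DDPC) computes control inputs from recorded trajectories of an unknown plant. Subspace Predictive Control (SPC) [2] fits a multi-step predictor by least squares, and suitably constrained direct methods are equivalent to it [3]. With noisy data the prediction is inexact, so output constraints are usually imposed in a probabilistic form.

Wasserstein ambiguity sets are one way to do this [4,5]. Urkmez and Heshmati-Alamdari [1] center such a set on the SPC residuals. They show that, with high probability, a Conditional Value-at-Risk (CVaR) constraint at level $\beta$ holds for the true residual distribution. Their simulations also give closed-loop violation rates below $\beta$. The guarantee, however, freezes the regressor and lets only the residual vary. In closed loop, both depend on the same past noise.

Distinctions of this kind are familiar. Indirect feedback was introduced to obtain closed-loop chance constraints in model-based control [6], and marginal and conditional coverage are known to differ in predictive inference [7]. An example in [8] shows feedback raising the miscoverage of a learned reachable set from 5% to 50%. We know of no earlier determination of the worst-case loss for residual-based CVaR control.

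The relevant geometric object is the zonoid region of Koshevoy and Mosler [9], which robust optimization uses as the uncertainty set associated with CVaR [10]. For uniform distributions on convex bodies in $\mathbb R^q$, the exponent $2/(q+1)$ is known from floating bodies [11,12]. For general log-concave distributions, the closest result we know is the exponential integrability of the Cramér transform [13], which corresponds to an exponent $c/q$ with unspecified $c$.

In this work, we find how much of the guarantee of [1] can be extended to closed loop. There are three contributions. (i) We bound the violation rate at feasible steps for every plant and cost covered by [1]. (ii) We construct plants on which the controller itself, with a valid and arbitrarily small radius, comes arbitrarily close to this bound. In particular, the level $\beta$ carries over to all plants only when the constraint set is a half-space. (iii) We evaluate the worst case for Gaussian noise exactly, and for log-concave noise within a factor $1+O(\log q/q)$, uniformly in $\beta$.

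### 1.1 Notation

Norms are Euclidean or spectral, $\mathbb B$ is the closed unit ball, and $W_2$ is the 2-Wasserstein distance. For a compact convex set $S$, we write $\Pi_S$ for the projection onto it, $\sigma_S$ for its support function, and $|S|$ for its volume. For $\beta\in(0,1)$,
$$\operatorname{CVaR}_\beta(X)=\max\{\mathbb E[gX]:0\le g\le1/\beta,\ \mathbb Eg=1\}.$$
This functional is monotone and convex, is $1/\beta$-Lipschitz in $L^1$, and satisfies $\mathbb P(X>\operatorname{CVaR}_\beta X)\le\beta$.

## 2 Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$. At time $k$, the regressor $m_f$ stacks the last $T_p$ inputs and outputs and the $T_f$ planned inputs $u_f$. The corresponding future outputs form $y_f$.

**Assumption 1.** The pair $(A,C)$ is observable, $T_p\ge n$, and $(w_k,v_k)$ is i.i.d. with finite second moments.

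Call $K$ an *exact predictor* if $y_f=Km_f$ on every noise-free trajectory. Such predictors exist under Assumption 1. The residual
$$\xi_f=y_f-Km_f \tag{2}$$
is then a fixed linear function of the noise at times $k-T_p,\dots,k+T_f-1$, whatever the inputs. Exact predictors need not be unique, and the analysis of [1] applies to each of them. Our upper bound also holds for each. Our examples use one that minimizes $\mathbb E\|\xi_f\|^2$.

Let $y^c_k\in\mathbb R^q$ collect the constrained outputs. Let $h_0$ be convex and $L_{\rm con}$-Lipschitz, taking both positive and negative values. We set
$$\mathcal Y=\{h_0\le0\},\qquad h(y_f)=\max_{0\le j<T_f}h_0(y^c_{k+j}).$$

### 2.1 Controller and Certificate

Let $M_1,\dots,M_N$ be the offline regressors and $\hat K$ the least-squares predictor. Let $\hat\xi$ follow the empirical distribution of its residuals. With the slack variables eliminated, the program of [1, Theorem 1] for the 2-Wasserstein distance is
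$$\begin{aligned}\min_{u_f\in\mathcal U}\quad&f_1(u_f)+\mathbb Ef_2(\hat Km_f+\hat\xi)+L_{\rm obj}\,\varepsilon(m_f)\\ \text{s.t.}\quad&\operatorname{CVaR}_\beta\big(h(\hat Km_f+\hat\xi)\big)+L_{\rm con}\,\varepsilon(m_f)/\beta\le0,\end{aligned}\tag{3}$$
where
$$\varepsilon(m_f)=\varepsilon_1\Big(\frac1N\sum_{i=1}^N\|M_i-m_f\|^2\Big)^{1/2}+\varepsilon_2 .$$
The first planned input is applied. If (3) is infeasible, we apply zero.

Let $\mathcal G$ be the event that $\|K-\hat K\|\le\varepsilon_1$ and that the empirical law of the offline residuals (2) is within $\varepsilon_2$ of their true law in $W_2$. The radius is *valid* if $\mathbb P(\mathcal G)\ge1-\alpha$. The radius of [1, Theorem 3] is designed to have this property.

For a fixed vector $m_f$, define
$$R(m_f)=\operatorname{CVaR}_\beta\big(h(Km_f+\xi')\big),$$
where $\xi'$ has the law of $\xi_f$. The $i$-th scenarios built with $\hat K$ and with $K$ differ by $(\hat K-K)(m_f-M_i)$. Hence, on $\mathcal G$, the laws of $\hat Km_f+\hat\xi$ and $Km_f+\xi'$ are within $\varepsilon(m_f)$ of each other for all $m_f$. It follows that
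$$R(m_f)\ \le\ \text{left side of the constraint in (3)}\ \le\ R(m_f)+2L_{\rm con}\varepsilon(m_f)/\beta. \tag{4}$$
Feasibility therefore gives $R(m_f)\le0$, which is the certificate proved in [1].

### 2.2 Closed-Loop Violation

Let $\mathcal V_k$ be the event that (3) is feasible at time $k$ and yet $y^c_k\notin\mathcal Y$. Its probability is taken over the online noise, which is independent of the offline data.

**Definition 1** ([9]). For a law $\mu$ on $\mathbb R^q$ with finite mean, the *zonoid region* is
$$Z_\beta(\mu)=\Big\{\int g(\xi)\,\xi\,d\mu(\xi):\ 0\le g\le1/\beta,\ \int g\,d\mu=1\Big\}.$$
We write $V_\beta(\mu)=\mu\big(\mathbb R^q\setminus Z_\beta(\mu)\big)$.

This region is compact and convex, contains the mean, and has support function $\theta\mapsto\operatorname{CVaR}_\beta(\theta^\top\xi)$. The number $V_\beta(\mu)$ is invariant under invertible affine maps.

A supporting half-space of $\mathcal Y$ is *tangent* if it is the only one at some boundary point. A closed convex set with nonempty interior is the intersection of its tangent half-spaces [14, Theorem 18.8]. Let $J$ be their number. Thus $J$ is the number of facets if $\mathcal Y$ is polyhedral, and $J=\infty$ otherwise.

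## 3 Main Results

### 3.1 Upper Bound

**Theorem 1.** *Let Assumption 1 hold, and let $\mu$ be the law of the block of $\xi_f$ corresponding to $y^c_k$. For offline data in $\mathcal G$, any cost, and every $k$,*
$$\mathbb P(\mathcal V_k)\le\min\{V_\beta(\mu),\,J\beta\}.$$
*Almost surely, the same bound holds for the upper long-run frequency of the events $\mathcal V_k$.*

*Proof.* By (2), $y^c_k=z_k+\xi_k$, where $z_k$ is a block of $Km_f$ and $\xi_k\sim\mu$. At a feasible step, (4) and monotonicity give $\operatorname{CVaR}_\beta(h_0(z_k+\xi))\le0$, with $z_k$ held fixed and $\xi\sim\mu$. For every $g$ in Definition 1, Jensen's inequality yields
$$h_0\Big(z_k+\int g\,\xi\,d\mu\Big)\le\int g\,h_0(z_k+\xi)\,d\mu\le0 .$$
Hence $z_k+Z_\beta(\mu)\subseteq\mathcal Y$, and $\mathcal V_k$ implies $\xi_k\notin Z_\beta(\mu)$.

If $\mathcal Y=\bigcap_{i\le J}\{a_i^\top y\le b_i\}$, the same inclusion shows that $\mathcal V_k$ implies $a_i^\top\xi_k>\operatorname{CVaR}_\beta(a_i^\top\xi)$ for some $i$. This has probability at most $J\beta$.

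Both bounding events depend only on $\xi_k$, which is stationary and finitely dependent. The ergodic theorem gives the frequency bound. ∎

### 3.2 Sharpness

The dependence between $z_k$ and $\xi_k$ was unrestricted in this proof. We now show that least squares and a convex cost can produce the worst dependence. The cost will be that of a predictive safety filter [15],
$$f_1(u_f)=\|u_k-\bar u\|^2,\qquad f_2=0. \tag{5}$$

**Theorem 2.** *Fix $q,T_f\ge1$ and $\alpha,\beta,\eta\in(0,1)$. Consider either of two cases.*

*(a) A zero-mean law $\mu$ with finite second moment is given, and $V^\star=V_\beta(\mu)$. The function $h_0$ is to be chosen, with $\mathcal Y$ a ball if $\mu$ is rotation invariant.*

*(b) The function $h_0$ is given, and $V^\star=\min\{1,J\beta\}$. A finitely supported law $\mu$ is to be chosen.*

*These choices can be made so that, for every sufficiently large $T_p$, there is a Schur stable minimal plant of order $n\le T_p$ with $q$ inputs and $2q$ outputs and the following properties. Its noises $w$ and $v$ are independent, $w_k$ is a linear image of a sample of $\mu$, and $v_k$ may be taken Gaussian or uniform on a cube. There are a ball $\mathcal U$, a cost (5), a white Gaussian offline input and, for all large $N$, a valid radius such that, with probability at least $1-\alpha$, the data lie in $\mathcal G$ and*
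$$\mathbb P(\mathcal V_k)\ge V^\star-\eta\qquad\text{for every }k\ge0 .$$
*Almost surely, the lower long-run frequency obeys the same bound. The residual law of Theorem 1 is within $\eta$ of $\mu$ in $W_2$. If the noise is bounded, (3) is feasible at every step.*

The construction is contained in the following lemma.

**Lemma 1.** *Let $\mu$ have zero mean and finite second moment. Let $\lambda>0$, let $\bar u,z^\circ\in\mathbb R^q$, and let $S_0$ be compact and convex. For i.i.d. $d_j\sim\mu$, suppose that*
$$\operatorname{CVaR}_\beta\Big(\max\big\{h_0(z+d_0),\,h_0(z^\circ+d_1),\dots,h_0(z^\circ+d_{T_f-1})\big\}\Big)<0\quad\text{for all }z\in S_0. \tag{6}$$
*Define*
$$\Delta(d)=\inf_{S\supseteq S_0}h_0\big(\Pi_S(\bar u+\lambda d)+d\big),$$
*where $S$ ranges over compact convex sets. Then the conclusions of Theorem 2 hold with $V^\star=\mu\{\Delta>0\}$.*

*Proof.* See Appendix A. ∎

In the plant of Lemma 1, a sensor previews a disturbance but also picks up a slow internal mode. Strong offline excitation forces least squares to cancel that mode, and the resulting predictor underestimates the disturbance. The controller pulls the prediction back to the boundary of the certified set, and the residual then pushes the output further in the same direction.

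*Proof of Theorem 2.* (a) Put $Z=Z_\beta(\mu)$ and $Q=Z+\tau\mathbb B$, with $\tau>0$ so small that $\mu(Q^c)\ge V_\beta(\mu)-\eta/2$. Let $L=1+\lambda$, $\bar u=z^\circ=0$ and $S_0=\lambda Q$. Let $h_0$ be the signed distance to $LQ$,
$$h_0(y)=\max_{\|\theta\|=1}\big(\theta^\top y-L\sigma_Q(\theta)\big).$$

We first verify (6) for large $\lambda$. By convexity, it suffices to take $z=\lambda x$ with $x\in\partial Q$. Write $x=x_0+\tau\theta$, where $\|\theta\|=1$, $x_0\in Z$ and $\theta^\top x_0=\sigma_Z(\theta)$. Since $h_0(y)\le\|y-Lx_0\|-L\tau$,
$$h_0(\lambda x+d_0)\le\|L\tau\theta+d_0-x\|-L\tau\le\theta^\top(d_0-x)+\frac{\|d_0-x\|^2}{2L\tau}.$$
Since $0\in Z$, we also have $h_0(d_j)\le\|d_j\|-L\tau$. The maximum in (6) is therefore at most
$$\theta^\top(d_0-x)+\frac{\|d_0-x\|^2}{2L\tau}+\sum_{j=1}^{T_f-1}\big(\|d_j\|+\|d_0-x\|-L\tau\big)_+ .$$
The first term has CVaR $\sigma_Z(\theta)-\theta^\top x=-\tau$. The others tend to zero in $L^1$ as $\lambda\to\infty$, uniformly in $x$. This proves (6).

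Now let $d\notin Q$ and $S\supseteq\lambda Q$. Put $z=\Pi_S(\lambda d)$, $t=\|\lambda d-z\|$ and $t_0=\operatorname{dist}(d,Q)$. Since $h_0$ is 1-Lipschitz,
$$h_0(z+d)\ge h_0(Ld)-t=Lt_0-t .$$
If $t>0$, the unit vector $\theta=(\lambda d-z)/t$ satisfies $\theta^\top z=\sigma_S(\theta)\ge\lambda\sigma_Q(\theta)$. Hence $\theta^\top d\ge\sigma_Q(\theta)+t/\lambda$, and so $h_0(z+d)\ge t/\lambda$. The first bound when $t\le\lambda t_0$, and the second otherwise, give $\Delta(d)\ge t_0>0$. Apply Lemma 1 with tolerance $\eta/2$.

(b) Let $I=\min\{J,\lceil1/\beta\rceil\}$. Choose boundary points $c_1,\dots,c_I$ with unique and pairwise distinct supporting half-spaces, and an interior point $c_0$. The midpoint of any two different points among these is interior. Indeed, a supporting hyperplane at the midpoint would contain both points. Thus $h_0$ is negative at all these midpoints.

Choose $\beta'<\beta$ with $V^\star-\eta/2\le I\beta'\le1$. Let $c$ equal each of $c_1,\dots,c_I$ with probability $\beta'$, and $c_0$ otherwise. With $\bar c=\mathbb Ec$, let $\mu$ be the law of $(c-\bar c)/2$, and set
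$$\lambda=1,\quad\bar u=\bar c,\quad z^\circ=\tfrac12(c_0+\bar c),\quad S_0=\operatorname{conv}\big\{\tfrac12(c_i+\bar c):0\le i\le I\big\}.$$
At $z=(c_i+\bar c)/2$, we have $z+d_0=(c_i+c)/2$. The maximum in (6) is then nonpositive, and it equals zero with probability at most $\beta'<\beta$. Its CVaR is negative, so (6) holds by convexity.

By continuity, (6) persists when $c_1,\dots,c_I$ are moved slightly outside $\mathcal Y$ and the other quantities are updated. For $d=(c_i-\bar c)/2$ with $i\ge1$, we have $\bar u+d\in S_0$, and hence $\Delta(d)=h_0(c_i)>0$. Apply Lemma 1 with tolerance $\eta/2$. ∎

**Remark 1.** Theorem 2 is consistent with the certificate $R(m_f)\le0$. It shows that the law denoted $\mathbb P_{y_f|m_f}$ in [1] cannot be read as the conditional law given the online window. That reading would imply $\mathbb P(\mathcal V_k)\le\beta$.

### 3.3 Worst-Case Rates

**Theorem 3.** *Let $q\ge2$ and $\gamma=2/(q+1)$. Define*
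$$\psi(t)=1-(1-t)_+^{q/2},\qquad C_q=\big(17(q+1)^2\big)^{\gamma}.$$
*Let $V^{\rm lc}_\beta$ be the supremum of $V_\beta(\mu)$ over log-concave densities on $\mathbb R^q$. For every $\beta\in(0,1)$,*
$$\psi\Big(\frac{q+1}{q+3}\,\beta^\gamma\Big)\le V^{\rm lc}_\beta\le\psi\big(C_q\beta^\gamma\big). \tag{7}$$
*The uniform law on a ball satisfies the lower bound. The ratio of the two bounds is $1+O(\log q/q)$ uniformly in $\beta$, and*
$$\tfrac14\min\{1,q\beta^\gamma\}\le V^{\rm lc}_\beta\le\min\{1,15\,q\beta^\gamma\}. \tag{8}$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *Fix $q$, $T_f$ and $\beta$. Take the supremum of $\mathbb P(\mathcal V_k)$ over plants and windows satisfying Assumption 1, costs, input sets, valid radii, and data in $\mathcal G$.*

*(i) For fixed $h_0$, it equals $\min\{1,J\beta\}$.*

*(ii) Over all $h_0$ and Gaussian noise, it equals $\mathbb P(\chi^2_q>r_\beta^2)$. Here $r_\beta=\varphi(\Phi^{-1}(1-\beta))/\beta$, with $\varphi$ and $\Phi$ the standard normal density and distribution function.*

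*(iii) For $q\ge2$, over all $h_0$ and log-concave noise in which $v_k$ has a density, it equals $V^{\rm lc}_\beta$.*

*Proof.* Combine Theorems 1 and 2. In (ii), the residual is Gaussian and the standard Gaussian has zonoid region $r_\beta\mathbb B$. A degenerate residual only lowers the number of degrees of freedom. In (iii), the residual is a linear image of a log-concave vector. It has a density because it contains $v^c_k$ as an independent summand. ∎

**Remark 2.** Suppose the noise is log-concave as in (iii) and a closed-loop rate $\delta_0<1/4$ is required. By (8), every $\beta\le(\delta_0/(15q))^{(q+1)/2}$ suffices at feasible steps. No $\beta>(4\delta_0/q)^{(q+1)/2}$ suffices for all plants and constraints.

## 4 Numerical Example

Table 1 evaluates $V_\beta$ from Corollary 1(ii) and from formula (B.1) below. By Theorem 2, each entry is approached by a closed loop with a ball constraint.

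**Table 1.** Worst-case violation rates for Gaussian residuals and for residuals uniform on a ball.

| $\beta$ | Gaussian, $q=1$ | $q=2$ | $q=3$ | Uniform, $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|---|---|---|
| 0.20 | 0.162 | 0.375 | 0.581 | 0.200 | 0.510 | 0.752 |
| 0.05 | 0.039 | 0.119 | 0.235 | 0.050 | 0.219 | 0.445 |
| 0.01 | 0.008 | 0.029 | 0.069 | 0.010 | 0.077 | 0.217 |

For one Gaussian output, the conservatism of CVaR absorbs the loss at these levels. This agrees with the single-output experiments in [1], although their tuned radii and soft constraints fall outside Theorem 1. With two Gaussian outputs, the worst-case rate already exceeds $\beta$.

## 5 Conclusion

We identified the worst-case closed-loop violation rate of the controller of [1] under a valid radius. The rate is governed by the mass outside the zonoid region, and the gap to $\beta$ persists as the estimation error vanishes. These are worst-case statements: the order of our plants grows as $\eta\to0$, and their offline inputs are not confined to $\mathcal U$. It remains open whether uniform laws on ellipsoids exactly maximize $V_\beta$ among log-concave laws in a fixed dimension.

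## Appendix A. Proof of Lemma 1

Write $H=T_f$. The parameters are chosen in the following order: the window $T_p$, the set $\mathcal U$, an input gain $b$, the offline amplitude $a$, and $N$.

*The plant.* Let $\ell\ge2$ be the largest integer with $n=q(\ell H+H+1)\le T_p$, and let $\rho=T_p/(T_p+1)$. The state has two parts.

- The first is $(s_k,\dots,s_{k+\ell H-1})$, where $s_k\in\mathbb R^q$ obeys $(\mathsf z^H-\rho)^\ell s=0$ and $\mathsf z$ is the forward shift.
- The second is a shift register $(d_k,\dots,d_{k-H})$, into which the process noise writes i.i.d. samples $d_{k+1}\sim\mu$.

This defines a Schur stable matrix $A$. Define $C$, $D$ and the measurement noise by
$$\begin{aligned}y^c_k&=u_k+s_k+(1+\lambda)d_{k-H}+\delta\nu^c_k,\\ y^o_k&=s_{k+H}+\lambda d_k+\delta\nu^o_k.\end{aligned}\tag{A.1}$$
Here $(\nu^c_k,\nu^o_k)$ is i.i.d. and independent of $d$, with zero mean and identity covariance. It is Gaussian or uniform on a cube.

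If a free response vanishes, then $s$ vanishes eventually. It then vanishes identically because $\rho\ne0$, and the register is zero. Hence $(A,C)$ is observable. The matrix $A$ consists of $q$ copies of a cyclic matrix, so $(A,B_0)$ is controllable for some $B_0$ with $q$ columns. Set $B=bB_0$ with $0<b\le1$.

Online, the plant starts at rest at time $-2T_p$ and receives zero input until time $0$.

*The residual.* Let $K$ be an exact predictor minimizing $\mathbb E\|\xi_f\|^2$. Write $\xi_{k,j}$ for the block of its residual corresponding to $y^c_{k+j}$. Predicting $y^c_{k+j}$ by $y^o_{k+j-H}$ plus the appropriate input terms is exact, with residual
$$\xi^0_{k,j}=d_{k+j-H}+\delta(\nu^c_{k+j}-\nu^o_{k+j-H}).$$
Every other exact residual differs from this one, coordinatewise, by a variable
$$\zeta=\sum_{t=k-T_p}^{k-1}\big(\theta_t^{c\top}y^c_t+\theta_t^{o\top}y^o_t\big),$$
where $y$ is the zero-input output and the coefficient vector $\theta$ annihilates every free response. Thus $\xi_{k,j}$ is $\xi^0_{k,j}$ minus its $L^2$ projection onto the space of these variables. In particular, it does not depend on $b$.

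We show that this projection is small. The idea is that one-sided filters reproducing polynomial trends must have large norm, as also used in [16]. Let $\mathsf T$ be the Chebyshev polynomial of degree $\ell-1$. In one coordinate of $s$, take the free solution
$$s_{k+j-iH}=\rho^{-i}\,\mathsf T\big(1-2(i-1)/T_p\big),\qquad i\in\mathbb Z,$$
with zeros at all other times and in all other coordinates.

The window involves only indices $0\le i\le T_p$. The index $i=0$ occurs only in $y^o_{k+j-H}$, and the other values have modulus at most $\rho^{-T_p}\le e$. Since $\theta$ annihilates this response, Cauchy–Schwarz and summation over coordinates give
$$\|\theta^o_{k+j-H}\|\le\kappa\|\theta\|,\qquad\kappa=\frac{e\sqrt{2T_p}}{\mathsf T(1+2/T_p)} .$$
We have $\mathsf T(1+2/T_p)\ge\frac12(1+2/\sqrt{T_p})^{\ell-1}$, and $\ell$ grows linearly in $T_p$. Hence $\kappa\to0$. Set $\delta=\sqrt\kappa$.

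Within the window, $d_{k+j-H}$ appears only in $y^o_{k+j-H}$. With $\Sigma$ the covariance of $\mu$, it follows that
$$\|\mathbb E[d_{k+j-H}\,\zeta]\|\le\lambda\|\Sigma\|\kappa\|\theta\|,\qquad\mathbb E\zeta^2\ge\delta^2\|\theta\|^2 .$$
The projection of $d_{k+j-H}$ therefore has $L^2$ norm $O(\sqrt\kappa)$, as does the noise term in $\xi^0_{k,j}$.

Let $\phi_{k,j}$ be the block of $Km_f$ corresponding to $y^c_{k+j}$ along the zero-input trajectory. By (2) and (A.1),
$$\|\xi_{k,j}-d_{k+j-H}\|_{L^2}+\|\phi_{k,j}-\lambda d_{k+j-H}\|_{L^2}=O(\sqrt\kappa). \tag{A.2}$$
This proves the claim about the residual law. By linearity, exactness and stability, for inputs in a fixed bounded set the same block of $Km_f$ equals
$$u_{k+j}+\phi_{k,j}+O(b), \tag{A.3}$$
uniformly in time and in the policy.

*The least-squares predictor.* Collect stationary offline data with i.i.d. inputs $\mathcal N(0,a^2I)$. The regressor has covariance $a^2\Gamma+\Lambda$, where the two terms come from the input and from the noise. We have $\Gamma+\Lambda\succ0$, since both the input and the measurement noise are nondegenerate. By ergodicity, $\hat K\to K_a$ almost surely, where
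$$K_a-K=G(a^2\Gamma+\Lambda)^{-1},\qquad G=\mathbb E[\xi_fm_f^\top].$$
The matrix $G$ does not depend on $a$.

By controllability, $\ker\Gamma$ consists exactly of the vectors annihilating all noise-free regressors. Optimality of $K$ implies that $G$ vanishes on this kernel, so $G=G'\Gamma$ for some $G'$. Write $\Gamma=WEW^\top$ and $\Lambda=W(I-E)W^\top$, with $W$ invertible and $E$ diagonal with entries in $[0,1]$. Then
$$K_a-K=G'WE\,(a^2E+I-E)^{-1}W^{-1}=O(a^{-2}).$$

Take $\varepsilon_1=\|K_a-K\|+a^{-2}$. Take any sequence $\varepsilon_2\to0$ for which the second condition in $\mathcal G$ has probability at least $1-\alpha/2$. Such a sequence exists by the ergodic theorem.

The average of $\|M_i\|^2$ converges to $\operatorname{tr}(a^2\Gamma+\Lambda)$. Hence, for large $N$, with probability at least $1-\alpha$ the data lie in $\mathcal G$ and
$$\varepsilon(m_f)\le O(a^{-1})+O(a^{-2})\|m_f\|+\varepsilon_2. \tag{A.4}$$
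Fix such data.

*The closed loop.* By compactness, the left side of (6) is at most $-\epsilon$ on $S_0$ for some $\epsilon>0$. The function $\Delta$ is upper semicontinuous, hence measurable. Choose $\Delta_0>0$ with $\mu\{\Delta\ge\Delta_0\}\ge V^\star-\eta/3$. Put $d=d_{k-H}$ and
$$e_k=\|\xi_{k,0}-d\|+\|\phi_{k,0}-\lambda d\|.$$
By (A.2), two statements hold for all large $T_p$. Replacing the $d_j$ in (6) by the true residual blocks changes the CVaR by at most $\epsilon/2$. Also, $\mathbb P(L_{\rm con}e_k\ge\Delta_0/2)\le\eta/3$.

Let $\mathcal E_k$ be the event that all noise samples at times $k-2T_p,\dots,k+H$ are bounded by a constant. Choose the constant so that $\mathbb P(\mathcal E_k)\ge1-\eta/3$, and so that $\mathcal E_k$ always holds if the noise is bounded. Choose a centered ball $\mathcal U$ that contains, on $\mathcal E_k$, all the plans
$$u_f=(z,z^\circ,\dots,z^\circ)-(\phi_{k,0},\dots,\phi_{k,H-1}),\qquad z\in S_0 .$$
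On $\mathcal E_k$, the regressor is bounded for all plans in $\mathcal U$. By (A.3), (A.4) and (4), all the displayed plans are feasible once $b$ is small and $a$ and $N$ are large. For bounded noise, this proves feasibility at every step.

On $\mathcal E_k$, let $S$ be the set of values $u_k+\phi_{k,0}$ over feasible plans. It is compact and convex, and it contains $S_0$. The cost in (3) is the squared distance from this value to $\bar u+\phi_{k,0}$, plus $L_{\rm obj}\varepsilon(m_f)$. Any optimizer therefore satisfies
$$\big\|u_k+\phi_{k,0}-\Pi_S(\bar u+\phi_{k,0})\big\|^2\le L_{\rm obj}\max_{u_f\in\mathcal U}\varepsilon(m_f).$$
The realized output is $y^c_k=u_k+\phi_{k,0}+\xi_{k,0}+O(b)$, and projections are nonexpansive. For $b$ small and $a$ and $N$ large, we obtain
$$h_0(y^c_k)\ge\Delta(d)-L_{\rm con}e_k-\Delta_0/2\qquad\text{on }\mathcal E_k .$$
Thus $\mathcal V_k$ contains the event
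$$\mathcal E_k\cap\{\Delta(d)\ge\Delta_0\}\cap\{L_{\rm con}e_k<\Delta_0/2\},$$
whose probability is at least $V^\star-\eta$. These events are stationary and finitely dependent, so the ergodic theorem gives the frequency bound. ∎

## Appendix B. Proof of Theorem 3

Let $\nu_P$ be the uniform law on a convex body $P$. The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$.

*The ball.* A coordinate $X$ of $\nu_{\mathbb B}$ has density $c_q(1-x^2)^{(q-1)/2}$ on $[-1,1]$. This density peaks at zero, so $c_q\ge1/2$. Let $F(x)=\mathbb P(X>x)$, and define $t$ by $F(t)=\beta$. Then $Z_\beta(\nu_{\mathbb B})=r\mathbb B$, with
$$r=\mathbb E[X\mid X>t]=\frac{c_q(1-t^2)^{(q+1)/2}}{(q+1)\beta},\qquad V_\beta(\nu_{\mathbb B})=1-r^q=\psi(1-r^2). \tag{B.1}$$
For $\beta\le1/2$ we have $0\le t\le r\le1$, so $1-r^2\le1-t^2\le(2(q+1)\beta)^\gamma$. Therefore
$$V_\beta(\nu_{\mathbb B})\le\psi\big((2(q+1)\beta)^\gamma\big). \tag{B.2}$$
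For $\beta>1/2$, the right side equals one, so (B.2) holds as well.

For the lower bound, fix $x\in[0,1)$. In the integral of the density over $y\in[x,1]$, substitute $y^2=x^2+(1-x^2)s^2$. Since $y\ge s$, this gives $F(x)\le\frac12(1-x^2)^{(q+1)/2}$. Given $X>t$, the variable $F(X)$ is uniform on $(0,\beta)$. For $\beta\le1/2$, it follows that
$$1-r^2\ge\mathbb E[1-X^2\mid X>t]\ge\mathbb E[(2F(X))^\gamma\mid X>t]=\frac{q+1}{q+3}(2\beta)^\gamma .$$
Since $r$ decreases with $\beta$, the lower bound in (7) follows for every $\beta$.

*Convex bodies.* We claim that
$$V_\beta(\nu_P)\le V_\beta(\nu_{\mathbb B}). \tag{B.3}$$
The proof is the standard symmetrization argument for centroid bodies, as in [17]. Write $P=\{(y,c(y)+s):|s|\le l(y)\}$, and let $P^*=\{(y,s):|s|\le l(y)\}$ be its Steiner symmetral.

Suppose a weight $g$ produces the point $(\bar y,\bar s)\in Z_\beta(\nu_{P^*})$. Transport $g$ by the two volume-preserving maps $(y,s)\mapsto(y,c(y)\pm s)$. This produces points $(\bar y,\bar c\pm\bar s)\in Z_\beta(\nu_P)$ with a common $\bar c$. Each vertical chord of $Z_\beta(\nu_P)$ is thus at least as long as the corresponding chord of the symmetric set $Z_\beta(\nu_{P^*})$. By Fubini's theorem, $|Z_\beta(\nu_{P^*})|\le|Z_\beta(\nu_P)|$.

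Some sequence of successive Steiner symmetrals converges to a ball in the Hausdorff metric [18, Section 10.3]. The uniform laws then converge in total variation on a bounded set. The support functions of their zonoid regions converge uniformly, and so the volumes converge. Since $V_\beta(\nu_P)=1-|Z_\beta(\nu_P)|/|P|$, this proves (B.3).

*Log-concave densities.* Let $f$ be the upper semicontinuous density of $\mu$, with maximum $f_*$ at $x_*$. For $t>0$, define
$$P_t=\{f\ge e^{-t}f_*\},\qquad\pi(t)=e^{-t}f_*|P_t| .$$
Then $\pi$ is a probability density, and
$$\mu=\int_0^\infty\pi(t)\,\nu_{P_t}\,dt,\qquad\pi(t)\,\nu_{P_t}\le\mu .$$
When $\beta<\pi(t)$, the second relation gives $Z_{\beta/\pi(t)}(\nu_{P_t})\subseteq Z_\beta(\mu)$. By (B.2) and (B.3),
$$\nu_{P_t}\big(Z_\beta(\mu)^c\big)\le\psi\Big(\big(2(q+1)\beta/\pi(t)\big)^\gamma\Big).$$
When $\beta\ge\pi(t)$, the right side equals one. Integrating in $t$ and using Jensen's inequality yields
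$$V_\beta(\mu)\le\psi\Big((2(q+1)\beta)^\gamma\int_0^\infty\pi(t)^{1-\gamma}dt\Big). \tag{B.4}$$

It remains to bound the integral. For $t<t'$, log-concavity gives $x_*+(t/t')(P_{t'}-x_*)\subseteq P_t$, so $|P_t|/t^q$ is nonincreasing. Hence $\pi$ is the Gamma$(q+1)$ density times a nonincreasing function. Chebyshev's association inequality gives
$$\int_0^\infty\pi(t)e^{st}dt\le(1-s)^{-(q+1)},\qquad0<s<1 .$$
Take $s=2/(q+1)^2$. By Hölder's inequality,
$$\int_0^\infty\pi^{1-\gamma}\le\Big(\int_0^\infty\pi e^{st}\Big)^{1-\gamma}\Big(\frac{\gamma}{s(1-\gamma)}\Big)^\gamma\le(1-s)^{-(q-1)}\big(3(q+1)\big)^\gamma\le\big(3e(q+1)\big)^\gamma .$$
The last step uses $(q-1)s/(1-s)\le\gamma$. Substituting in (B.4) and using $6e<17$ proves the upper bound in (7).

By concavity of $\psi$, the ratio of the bounds in (7) is at most $C_q(q+3)/(q+1)=1+O(\log q/q)$. Finally, (8) follows from $1-e^{-qt/2}\le\psi(t)\le qt/2$, together with $(q+1)/(q+3)\ge3/5$ and $C_q\le C_2<29$. ∎
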